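\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\vote}{\mathrm{vote}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\spn}{\mathrm{span}}

\title{Private Prediction without Contradictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A differentially private predictor uses a labeled sample to label a stream of $T$ queries. Yan's shrinkage method~\cite{Yan26} needs only $\mathrm{polylog}(T)$ examples, for every VC class against an oblivious adversary and for halfspaces against an adaptive one. Its answers, however, need not agree with any single concept in the class. We call a predictor \emph{consistent} if they do, and we determine how the cost of consistent prediction grows with $T$.

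Against an oblivious adversary, $\tilde O(d^{1.5}\log T)$ examples suffice for every class of VC dimension $d$. This improves on the bound $\tilde O(d^{3.5}\log^{3.5}T)$ known without consistency. Against an adaptive adversary the cost is linear in $T$, up to logarithmic factors. We show that $\tilde O(d^{1/3}T+d\sqrt T)$ examples suffice and that a class of VC dimension $3$ requires $\Omega(T)$, so even the $\sqrt T$ bound given by composition is lost. For halfspaces over $\RR^d$, we obtain consistency against an adaptive adversary with $\tilde O(d^{2.5}\log T)$ examples.
\end{abstract}

\section{Introduction}
A private PAC learner~\cite{KLNRS08} receives examples drawn from a distribution $\cD$ and labeled by a concept $c\in\cC$. It must publish an accurate hypothesis while satisfying differential privacy. Finite VC dimension does not make this possible: already thresholds on an infinite ordered domain have no private learner~\cite{ALMM19}.

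Private prediction, due to Dwork and Feldman~\cite{DF18}, gets around this barrier by publishing only the labels of requested points. For a class of VC dimension $d$, composition handles $T$ requests with $\tilde O(d\sqrt T)$ examples~\cite{DF18,BTT18}. The dependence on $T$ disappears if the requests are drawn from $\cD$~\cite{NB20,NNSY23}. For adversarial streams, Yan~\cite{Yan26} made the dependence polylogarithmic by \emph{shrinkage}. When an ensemble of hypotheses is divided on a query, the predictor answers by a coin toss and then uses only concepts that agree with this answer. This works for all VC classes when the stream is fixed in advance. A geometric variant works for halfspaces when the stream is adaptive.

One step in the analysis of shrinkage shows that some concept agrees with the answers to all the hard queries. The remaining answers are majority votes, and no such statement covers them. A predictor for halfspaces could, for example, accept three applicants and reject a fourth who lies in their convex hull. The transcript would then prove that no linear rule was applied to everyone. A published concept never has this defect, and we would like prediction to give the same assurance.

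\begin{mdframed}
\begin{center}
How many examples does a private predictor need if all $T$ of its answers\\ must agree with a single concept in the class?
\end{center}
\end{mdframed}

Requirements of this kind have been studied for private contingency tables~\cite{BCDKMT07} and, under the name of truthfulness, for implementations of huge random objects~\cite{GGN10}. We know of no earlier study for private prediction.

\subsection{Adversary models}
We use the terminology of~\cite{Yan26}.
\begin{itemize}
\item An \textbf{offline} adversary hands over all queries at once. Consistency is then easy, since the exponential mechanism can choose among the labelings that $\cC$ induces on them~\cite{BNS15}.
\item An \textbf{oblivious} adversary fixes the queries beforehand, but each must be answered before the next is shown.
\item An \textbf{adaptive} adversary picks each query after seeing the earlier answers.
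\end{itemize}

\subsection{Our Result}
We prove three results, compared with earlier work in Table~\ref{tab}. The notation $\tilde O$ hides factors polylogarithmic in the displayed bound and in $1/\beta$ and $1/\delta$. In the introduction we also suppress $\alpha$ and $\varepsilon$.
\begin{enumerate}
\item \textbf{Oblivious adversary: logarithmic in $T$.} Every class of VC dimension $d$ has a consistent private predictor with $\tilde O(d^{1.5}\log T)$ examples (Theorem~\ref{thm:upper}). Some classes need $\Omega(d\log(T/d))$ (Theorem~\ref{thm:lower}).
\item \textbf{Adaptive adversary: linear in $T$.} The same predictor works with $\tilde O(d^{1/3}T+d\sqrt T)$ examples (Theorem~\ref{thm:upper}). A fixed class of VC dimension at most $3$ needs $\Omega(T)$ (Theorem~\ref{thm:lower}).
\item \textbf{Adaptive adversary for halfspaces.} Halfspaces over $\RR^d$ have a consistent private predictor with $\tilde O(d^{2.5}\log T)$ examples (Theorem~\ref{thm:half}).
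\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\hline
\textbf{Adversary} & \textbf{Number of examples} & \textbf{Consistency} & \textbf{Reference}\\
\hline
Offline & $O(d\log T)$ & yes & \cite{BNS15}\\
Oblivious & $\tilde O(d^{3.5}\log^{3.5}T)$ & not guaranteed & \cite{Yan26}\\
Adaptive & $\tilde O(d\sqrt T)$ & not guaranteed & \cite{DF18,BTT18}\\
Adaptive, halfspaces & $\tilde O(d^{5.5}\log T)$ & not guaranteed & \cite{Yan26}\\
\hline
Oblivious & $\tilde O(d^{1.5}\log T)$ and $\Omega(d\log(T/d))$ & yes & this work\\
Adaptive & $\tilde O(d^{1/3}T+d\sqrt T)$ and $\Omega(T)$ & yes & this work\\
Adaptive, halfspaces & $\tilde O(d^{2.5}\log T)$ & yes & this work\\
\hline
\end{tabular}
\caption{Bounds for $T$ queries. The lower bounds are for the worst class of VC dimension at most $d$, where $d\ge3$.}
\label{tab}
\end{table}

Yan asked whether polylogarithmic dependence on $T$ extends to all VC classes against adaptive adversaries. Our second result shows that any predictor achieving this must sometimes contradict its own concept class. It also gives an exponential separation between oblivious and adaptive adversaries for a prediction task. Bun et al.~\cite{BSU17} separated these adversaries for a family of search queries. Cohen et al.~\cite{CLNSS24} proved an $\Omega(\log T)$ lower bound for online threshold counting queries.

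\subsection{The main ideas}
\begin{enumerate}
\item \textbf{Ideas from previous works.} From~\cite{Yan26} we take the shrinking class, the halving bound on the number of hard queries, and the use of a hard query as a hyperplane. Voting over disjoint blocks follows~\cite{DF18,BTT18}. Running the exponential mechanism~\cite{MT07} over the labelings of the private sample itself, with subsampling to reduce the privacy loss, goes back to Beimel et al.~\cite{BNS15}. Charging the privacy loss of a record to its chance of being removed comes from the set cover algorithm of Gupta et al.~\cite{GLMRT10}; see also~\cite{KMS21}. The lower bound uses a set system and a hidden chain due to Stemmer and Tsfadia~\cite{ST26}.

\item \textbf{Shrinking the sample together with the class.} To be consistent we shrink the class after every answer, favoring the label whose concepts fit the sample better. With $v$ hard queries, composition calls for noise of scale $\sqrt v$. Each hard query may then add $\sqrt v$ training errors, for a total of $v^{1.5}$. We avoid composition by occasionally sampling a surviving concept and deleting the examples it mislabels. An example affects an answer only to the extent that such a concept is likely to mislabel it. It is therefore deleted before it has had much influence, and the total cost is nearly linear in $v$.

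\item \textbf{Short names for good concepts.} If the class has points that test prefixes of a concept's name, an adaptive adversary can read the name from a consistent predictor, one bit per query. These points add only one to the VC dimension. So we need short names that cannot be selected privately. Stemmer and Tsfadia hide a chain of $n$ sets and show that it is hard to privately find an element of the largest one. Even in their smaller construction, such an element takes doubly exponentially many bits to write. We map their set system to subspaces of $\FF_{16}^{n+1}$ and show that it is already hard to find a nonzero vector orthogonal to the image of one set of the chain. This vector has $4(n+1)$ bits.
\end{enumerate}

\subsection{Discussion and Open Questions}
\begin{enumerate}
\item \textbf{Dependence on $d$.} Our bounds nearly match in $T$ but not in $d$. Do $\tilde O(d\log T)$ examples suffice for consistency against an oblivious adversary?
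\item \textbf{Which classes behave like halfspaces?} We have no characterization of the classes that can be predicted consistently against an adaptive adversary from $\mathrm{polylog}(T)$ examples. In particular, we do not know whether VC dimension $2$ is enough for the linear lower bound.
\item \textbf{Running time.} Our results concern sample size. The predictors are not computationally efficient in general.
\end{enumerate}

\section{Prediction Model}
We add one requirement to the model of~\cite{NNSY23,Yan26}. Fix a class $\cC\subseteq\{\pm1\}^X$. The predictor holds a sample $S$ of $N$ labeled examples. In round $j\in[T]$ it chooses a hypothesis $h_j:X\to\{\pm1\}$, which need not lie in $\cC$ and is not released. It then receives a query $x_j$ and releases $y_j=h_j(x_j)$. Given $\cD$ and $c$, a hypothesis $h$ is \emph{$\alpha$-good} if $\err_\cD(h):=\Pr_{x\sim\cD}[h(x)\ne c(x)]\le\alpha$.

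\begin{definition}\label{def:main}
An algorithm is a \emph{consistent $(\varepsilon,\delta,\alpha,\beta)$-private predictor} against oblivious (respectively, adaptive) adversaries if the following hold for every adversary of that type.
\begin{enumerate}
\item \textbf{Privacy.} The sequence $(x_j,y_j)_{j\le T}$ is an $(\varepsilon,\delta)$-differentially private function of $S$.
\item \textbf{Accuracy and consistency.} Let $S$ be drawn i.i.d.\ from any $\cD$ and labeled by any $c\in\cC$. With probability at least $1-\beta$, every $h_j$ is $\alpha$-good and some $h\in\cC$ has $h(x_j)=y_j$ for all $j\in[T]$.
\end{enumerate}
\end{definition}

Our predictors give somewhat more. They are private against all adaptive adversaries, a concept agreeing with all answers always exists, and with probability $1-\beta$ this concept can be taken $\alpha$-good. When analyzing them we fix the adversary's coins. We make the usual measurability assumptions and take $X$ to be a standard Borel space, such as $\RR^d$ or a countable set. In Section~\ref{sec:upper} we identify $X$ with a subset of $\RR$.

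\section{Preliminaries}
\subsection{Learning Theory}
By Sauer's lemma, a class of VC dimension $d$ labels $n$ points in at most $(n+1)^d$ ways. For a sample $S$ and a set $R\subseteq X$, let $S(R)$ be the fraction of sample points in $R$.

\begin{theorem}[\cite{LLS01}]\label{thm:vc}
There is a constant $C$ such that the following holds for $\alpha,\beta\in(0,1/2)$. Let $\mathcal R$ be a family of sets of VC dimension at most $d$. Let $S$ consist of at least $C(d\ln\frac1\alpha+\ln\frac1\beta)/\alpha$ i.i.d.\ points from $\cD$. With probability at least $1-\beta$, every $R\in\mathcal R$ satisfies $\cD(R)\le2S(R)+\alpha$ and $S(R)\le2\cD(R)+\alpha$.
\end{theorem}

\subsection{Differential Privacy}
\begin{definition}[\cite{DMNS06}]
A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal M(S)\in\cO]\le e^\varepsilon\Pr[\mathcal M(S')\in\cO]+\delta$ for all events $\cO$ and all samples $S,S'$ that differ by replacing one example.
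\end{definition}

The next two tools are needed only for halfspaces.

\begin{theorem}[Advanced composition~\cite{DRV10}]\label{thm:comp}
For $\varepsilon\le1$ and $\delta'>0$, the adaptive composition of $r$ mechanisms, each $(\varepsilon,\delta)$-differentially private, is $(\varepsilon\sqrt{2r\ln(1/\delta')}+2r\varepsilon^2,\ r\delta+\delta')$-differentially private.
\end{theorem}

We state \texttt{BetweenThresholds}~\cite{BSU17} rescaled to queries of sensitivity $1$ and thresholds $\pm t$. It draws $\mu\sim\mathrm{Lap}(2/\varepsilon)$ once and $\nu\sim\mathrm{Lap}(6/\varepsilon)$ for each query $q$. It outputs $L$ if $q(S)+\nu<-t+\mu$, and $R$ if $q(S)+\nu>t-\mu$. Otherwise it outputs $\top$ and halts.

\begin{lemma}[\cite{BSU17}]\label{lem:bt}
Let $\varepsilon,\delta\in(0,1)$ and $t\ge\frac6\varepsilon(\log\frac{10}\varepsilon+\log\frac1\delta+1)$. Then \texttt{BetweenThresholds} is $(\varepsilon,\delta)$-differentially private for adaptively chosen queries.
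\end{lemma}

\section{Consistent Prediction for Every VC Class}\label{sec:upper}
In this section $\cC$ has VC dimension $d\ge1$, and $\varepsilon,\delta,\alpha,\beta\in(0,1/2)$. One algorithm serves both adversaries. Only its budget $v$ of hard rounds changes.

\subsection{The Predictor}
Split $S$ into a main part $S_0$ of size $N_0$ and blocks $S_1,\dots,S_k$ of size $m$. For $A\subseteq[N_0]$, the \emph{error set} of a concept on $A$ consists of those $i\in A$ for which it mislabels the $i$th example of $S_0$. For $V\subseteq\cC$, let $\cE(V,A)$ be the family of error sets of concepts in $V$, and define
\[
Z(V,A)=\sum_{E\in\cE(V,A)}e^{-\eta|E|},\qquad G_{V,A}(E)=\frac{e^{-\eta|E|}}{Z(V,A)}.
\]
Each error set is counted once, however many concepts produce it. Writing $V_{x,y}=\{h\in V:h(x)=y\}$, we have
\begin{equation}\label{eq:sub}
\max_y Z(V_{x,y},A)\le Z(V,A)\le Z(V_{x,1},A)+Z(V_{x,-1},A).
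\end{equation}
Given an integer $v\ge1$, set
\[
\theta=\Big\lceil\ln\frac3\delta\Big\rceil,\quad \eta=\frac1{8\theta},\quad \kappa=d^{-2/3},\quad \gamma=\frac{\sqrt\kappa}{27\theta},\quad \rho=\frac\varepsilon{12\theta},\quad k=\Big\lceil\frac{20\theta\sqrt v\ln(1/\alpha)}\varepsilon\Big\rceil .
\]

\begin{algorithm}[ht]
\caption{\texttt{ShrinkAndDelete}}\label{alg:main}
\begin{enumerate}
\item Let $V=\cC$. Put each $i\in[N_0]$ in the \emph{active set} $A$ independently with probability $\rho$.
\item For $j=1,\dots,T$:
\begin{enumerate}
\item For $i\in[k]$, let $f_i\in V$ minimize the error on $S_i$, breaking ties by a fixed rule. Let $\vote(x)$ be $\frac2k\sum_if_i(x)$ clipped to $[-1,1]$. Define a distribution on $\{\pm1\}$ by
\[
p_x(y)\ \propto\ Z(V_{x,y},A)^\gamma\cdot\alpha^{-y\cdot\vote(x)/2}.
\]
\item Receive $x_j$ and draw $y_j,y_j'$ independently from $p_{x_j}$. Answer $y_j$ and set $V\leftarrow V_{x_j,y_j}$.
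\item If $y_j\ne y'_j$, call the round \emph{hard}. In a hard round, with probability $\kappa$, perform a \emph{deletion step}: draw $E\sim G_{V,A}$ and set $A\leftarrow A\setminus E$.
\item After the $v$th hard round, stop using $S$. Answer all remaining queries with one concept of $V$, chosen as a function of $V$.
\end{enumerate}
\end{enumerate}
\end{algorithm}

A label $y$ with $V_{x,y}=\emptyset$ has probability zero. Thus $V$ is never empty, and the answers are always consistent.

The model asks for a hypothesis $h_j$ before $x_j$ arrives, so we implement the draw of $y_j$ as follows. Let $F(x)$ be the fraction of points of $S_1$ that are at most $x$, and draw a fresh uniform $u\in[0,1)$. Let $h_j(x)$ be the less likely label under $p_x$ if
\begin{equation}\label{eq:round}
(u+F(x))\bmod 1<\min_yp_x(y),
\end{equation}
and the other label otherwise, with ties between labels broken by a fixed rule. For each $x$ the label $h_j(x)$ has law $p_x$, whatever $F$ is. Taking $y_j=h_j(x_j)$ therefore leaves the law of the run unchanged.

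\subsection{Analysis}
We begin with privacy. The first claim lets the hard rounds pay for the privacy loss of all rounds.

\begin{claim}\label{clm:two}
Let $p,q$ be distributions on $\{\pm1\}$ with full support whose log-odds differ by at most $s$. Let $\lambda\ge1$ satisfy $\lambda s\le1$, and let $g_1,g_{-1}\in[0,1]$ satisfy $g_1+g_{-1}\ge17(\lambda s)^2$. For independent $y,y'\sim p$,
\[
\EE\left[\Big(\frac{p(y)p(y')}{q(y)q(y')}\Big)^\lambda\big(1-g_y\mathbf 1[y\ne y']\big)\right]\le1 .
\]
\end{claim}
\begin{proof}
For some $\sigma\in[-s,s]$ we have $r_y:=p(y)/q(y)=p(y)+p(-y)e^{y\sigma}$ for both $y$. Convexity gives $r_y^\lambda\le p(y)+p(-y)e^{y\lambda\sigma}$. With $b=2p(1)p(-1)$, it follows that
\[
\EE[r_y^\lambda]\le1+b(\cosh(\lambda\sigma)-1)\le1+b(\lambda s)^2,
\qquad\text{so}\qquad
\EE[(r_yr_{y'})^\lambda]\le1+3b(\lambda s)^2.
\]
One of $r_1,r_{-1}$ is at least $1$ and the other is at least $e^{-s}$. The term subtracted on the event $y\ne y'$ is thus at least $\frac b2\cdot e^{-1}(g_1+g_{-1})\ge3b(\lambda s)^2$.
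\end{proof}

Next we bound the influence of an example by its chance of being deleted.

\begin{claim}\label{clm:infl}
Let $V\ne\emptyset$ and $i\notin A$. Let $\pi$ be the probability that $i\in E$ for $E\sim G_{V,A\cup\{i\}}$. Then
\[
e^{-2\pi}\le\frac{Z(V,A)}{Z(V,A\cup\{i\})}\le e^{2\eta\pi}.
\]
\end{claim}
\begin{proof}
Put $Z'=Z(V,A\cup\{i\})$. The family $\cE(V,A)$ is the union of two subfamilies. The first consists of the members of $\cE(V,A\cup\{i\})$ that avoid $i$, and has weight $(1-\pi)Z'$. The second consists of the other members with $i$ removed, and has weight $e^\eta\pi Z'$. So the ratio is at least $\max(1-\pi,\pi)\ge e^{-2\pi}$ and at most $1+(e^\eta-1)\pi\le e^{2\eta\pi}$.
\end{proof}

Adding an example can split one error set into two and nearly double its weight. For this reason we first prove only a one-sided bound with a large factor.

\begin{claim}\label{clm:dom}
Fix $S$, an adversary, an index $i\in[N_0]$ and a set $A^*\subseteq[N_0]\setminus\{i\}$. Let $P$ and $Q$ describe the runs whose initial active sets are $A^*\cup\{i\}$ and $A^*$. Every set $\cO$ of transcripts satisfies $P(\cO)\le11\theta\,Q(\cO)+\delta$.
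\end{claim}
\begin{proof}
The \emph{record} $\omega$ of a run lists the pairs $(y_j,y'_j)$, the coins that trigger deletion steps, and the set $E\setminus\{i\}$ of each deletion step. It determines the transcript. It also determines $V$ and $A^-:=A\setminus\{i\}$ at all times.

Call a deletion step an \emph{exposure} if $E\cup\{i\}\in\cE(V,A^-\cup\{i\})$, where $A^-$ is taken before the deletion. The record determines which steps are exposures, and $i$ can be deleted only at an exposure. Under $P$, let $\tau=a$ if $i$ is deleted at the $a$th exposure, and $\tau=\infty$ if it is never deleted. Suppose $i$ is active at an exposure. Given the past and $E\setminus\{i\}$, it is deleted with probability at least $e^{-\eta}/(1+e^{-\eta})\ge1/3$. Hence
\begin{equation}\label{eq:tau}
P(3\theta<\tau<\infty)\le(2/3)^{3\theta}\le e^{-\theta}.
\end{equation}

The pair $(\omega,\tau)$ determines the entire run under $P$, and every record possible under $P$ is possible under $Q$. The ratio $\Lambda=P(\omega,\tau)/Q(\omega)$ is a product of ratios of conditional probabilities, one for each random draw. Let $\Lambda_j$ be the product over the first $j$ rounds. We claim that
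\[
W_j=\Lambda_j^\theta\cdot2^{-\mathbf 1[i\text{ has been deleted by the end of round }j]}
\]
is a supermartingale under $P$. It stays constant once $i$ is deleted or the budget is spent, and in rounds where only one label is possible.

In any other round, let $\pi_y$ be the quantity of Claim~\ref{clm:infl} for $V_{x_j,y}$ and $A^-$. By that claim, the log-odds of $p_{x_j}$ in the two runs differ by at most $s=2\gamma(\pi_1+\pi_{-1})$. A deletion step after the answer $y$ multiplies $\Lambda$ by
\[
\frac{e^{-\eta|E|}}{e^{-\eta|E\setminus\{i\}|}}\cdot\frac{Z(V_{x_j,y},A^-)}{Z(V_{x_j,y},A^-\cup\{i\})}\le e^{2\eta\pi_y},
\]
and it deletes $i$ with probability $\pi_y$. In expectation it therefore multiplies $W$ by at most
\[
e^{\pi_y/4}(1-\pi_y/2)\le e^{-\pi_y/4}\le1-\pi_y/5.
\]
A hard round has a deletion step with probability $\kappa$. So it suffices to apply Claim~\ref{clm:two} with $\lambda=\theta$ and $g_y=\kappa\pi_y/5$. Its conditions hold because $\theta s\le4/27$ and
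\[
17(\theta s)^2\le136\,\theta^2\gamma^2(\pi_1+\pi_{-1})=\tfrac{136}{729}\kappa(\pi_1+\pi_{-1})\le g_1+g_{-1}.
\]

It follows that $\EE_P[\Lambda^\theta]\le2$, so $P(\Lambda>e)\le2e^{-\theta}$. Outside this event and the event in~\eqref{eq:tau}, we have $P(\omega,\tau)\le e\,Q(\omega)$, and $\tau$ takes one of $3\theta+1$ values. Summing over $\omega$ and $\tau$ gives $P(\cO)\le e(3\theta+1)Q(\cO)+3e^{-\theta}\le11\theta\,Q(\cO)+\delta$.
\end{proof}

\begin{corollary}[Privacy Guarantee]\label{cor:priv}
Algorithm~\ref{alg:main} is $(\varepsilon,\delta)$-differentially private against every adaptive adversary.
\end{corollary}
\begin{proof}
Suppose first that $S$ and $S'$ differ in the $i$th example of the main part. Let $\bar Q$ be the law of the transcript given that $i$ is not initially active. It is the same for both samples. Averaging Claim~\ref{clm:dom} over $A^*$ gives
\[
\Pr_S[\cO]\le(1-\rho+11\rho\theta)\bar Q(\cO)+\delta,\qquad\text{while}\qquad\Pr_{S'}[\cO]\ge(1-\rho)\bar Q(\cO).
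\]
This suffices because $11\rho\theta/(1-\rho)\le\varepsilon$.

Suppose now that they differ in a block. Let $\Lambda$ be the likelihood ratio of the whole run, including all pairs $(y_j,y_j')$ and all active sets. Given the past, only one $f_i$ can differ. So the log-odds differ by at most $s=4\ln(1/\alpha)/k$, and the deletion steps have identical laws. Apply Claim~\ref{clm:two} with $\lambda=\theta/\varepsilon$ and $g_{\pm1}=1/(2v)$, noting that $\lambda s\le1/(5\sqrt v)$. If $H\le v$ is the number of hard rounds, we get $\EE[\Lambda^\lambda(1-\frac1{2v})^H]\le1$. Thus $\EE[\Lambda^\lambda]\le2$, and $\Pr[\Lambda>e^\varepsilon]\le2e^{-\theta}\le\delta$.
\end{proof}

We turn to accuracy. Let $M$ bound the number of answer sequences that concepts of $\cC$ can give to the adversary. We may take $M=(T+1)^d$ for an oblivious adversary and $M=2^T$ for an adaptive one. Set
\[
v=\lceil\log_2(2MT/\beta)\rceil.
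\]

\begin{claim}\label{clm:few}
With probability at least $1-2\beta$, there are fewer than $v$ hard rounds and $\sum_j\ln(1/p_{x_j}(y_j))\le v$.
\end{claim}
\begin{proof}
Regard $p_{x_j}$ as a point mass once the budget is spent. Let $M_j$ count the answer sequences above that extend $y_1,\dots,y_j$. Then $M_0\le M$ and $M_T=1$, and the two possible values of $M_j$ sum to $M_{j-1}$. Hence $M_j/\prod_{l\le j}p_{x_l}(y_l)$ is a supermartingale.

Let $H_j$ count the hard rounds so far. Given an answer of probability $p$, the round is hard with probability $1-p$. Since $p(2-p)\le1$, the sequence $M_j2^{H_j}$ is also a supermartingale. By Markov's inequality, each of the two ends above $M/\beta$ with probability at most $\beta$.
\end{proof}

Let $A_0$ be the initial active set and let $L=d\ln(N_0+1)$, so that $|\cE(V,A)|\le e^L$. Take $m=\lceil C'(d\ln\frac1\alpha+\ln\frac k\beta)/\alpha\rceil$ for a large constant $C'$. Take $N_0$ large enough that
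\begin{equation}\label{eq:size}
\frac{\rho N_0}2\ge m\qquad\text{and}\qquad\eta\alpha\cdot\frac{\rho N_0}2\ge\frac{3v}{\alpha\gamma}+\Big(2\kappa v+2\ln\frac1\beta+1\Big)L.
\end{equation}
Call $E\in\cE(V,A)$ \emph{large} if $|A_0\setminus A|+|E|>\alpha|A_0|$. A concept whose error set is not large mislabels at most an $\alpha$ fraction of $A_0$.

\begin{claim}\label{clm:large}
With probability at least $1-5\beta$, the budget is never spent, and before and after every round the large sets have total probability at most $\zeta:=e^{-2v/(\alpha\gamma)}$ under $G_{V,A}$.
\end{claim}
\begin{proof}
Consider the potential $\Phi=\eta|A_0\setminus A|-\ln Z(V,A)$. Initially $\Phi\le0$, because the target has an empty error set.

Suppose $x$ is answered by $y$, and put $r=Z(V_{x,-y},A)/Z(V_{x,y},A)$. Then $1/p_x(y)\ge1+\alpha r^\gamma$. By~\eqref{eq:sub}, shrinking $V$ raises $\Phi$ by at most
\[
\ln(1+r)\le\frac{\ln(1+r^\gamma)}\gamma\le\frac{\ln(1+\alpha r^\gamma)}{\alpha\gamma}\le\frac1{\alpha\gamma}\ln\frac1{p_x(y)}.
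\]
On the event of Claim~\ref{clm:few}, these increases total at most $v/(\alpha\gamma)$.

After a deletion step the empty set is an error set, so $Z\ge1$. The step therefore raises $\Phi$ by at most $\ln(1/G_{V,A}(E))$, which is nonnegative. The number $D$ of deletion steps is dominated by $\mathrm{Bin}(v,\kappa)$. Thus $\EE[e^D]\le e^{2\kappa v}$, and $D\le2\kappa v+\ln\frac1\beta$ with probability at least $1-\beta$. The product of $e^{-L}/G_{V,A}(E)$ over the deletion steps is a supermartingale. So with probability at least $1-\beta$, the bounds on their increases total at most $DL+\ln\frac1\beta$.

On these events, $\Phi\le v/(\alpha\gamma)+(2\kappa v+2\ln\frac1\beta)L$ throughout. A Chernoff bound gives $|A_0|\ge\rho N_0/2$ with probability at least $1-\beta$. Finally,
\[
G_{V,A}(E)=\exp\big(\Phi-\eta(|A_0\setminus A|+|E|)\big),
\]
so the large sets have total probability at most $\exp(L+\Phi-\eta\alpha|A_0|)$. By~\eqref{eq:size} this is at most $\zeta$.
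\end{proof}

\begin{corollary}[Accuracy Guarantee]\label{cor:acc}
With probability $1-O(\beta)$, every $h_j$ is $84\alpha$-good and the final class $V$ contains a $3\alpha$-good concept.
\end{corollary}
\begin{proof}
With probability $1-O(\beta)$, the conclusion of Claim~\ref{clm:large} holds, and so do the following instances of Theorem~\ref{thm:vc}. We apply it to the sets $\{h\ne c\}$, $h\in\cC$, on $A_0$ and on every block. We also apply it to unions of two intervals on $S_1$.

Every concept of $V$ whose error set is not large is then $3\alpha$-good, and $V$ always contains one. It has error at most $7\alpha$ on each block, so every $f_i$ is $15\alpha$-good.

Fix a round. Call $x$ \emph{typical} if $\vote(x)=c(x)$ and $Z(V_{x,c(x)},A)\ge Z(V,A)/2$. The first condition holds when at least $3/4$ of the $f_i$ are correct at $x$, so it fails on a set of measure at most $60\alpha$. For the second, choose one concept of $V$ for each error set and draw one of them according to $G_{V,A}$. Its expected error is at most $3\alpha+\zeta\le4\alpha$. Outside a set of measure $8\alpha$ it is correct with probability at least $1/2$, which implies the condition. So the atypical points have measure at most $68\alpha$. At a typical point, \eqref{eq:sub} gives
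\[
p_x(-c(x))/p_x(c(x))\le2^\gamma\alpha\le2\alpha<1.
\]

Call $x$ \emph{heavy} if $\cD(\{x\})>3\alpha$. Every concept of $V$ that is wrong at a heavy point has a large error set. Hence $p_x(-c(x))\le(2\zeta)^\gamma/\alpha\le2e^{-2v/\alpha}/\alpha$ at such a point. There are at most $1/(3\alpha)$ heavy points, so $h_j$ mislabels one of them with probability at most $e^{-v}\le\beta/T$. We exclude this in all rounds.

By~\eqref{eq:round}, a typical point mislabeled by $h_j$ satisfies $(u+F(x))\bmod1<2\alpha$. This condition defines at most two intervals, and $F$ varies by less than $2\alpha$ on each. Let $I$ be one of them, and remove from it the least point $x_0$ of $S_1$ in $I$, if there is one. What remains has $S_1$-mass less than $2\alpha$, and hence $\cD$-mass at most $5\alpha$. If $x_0$ is mislabeled, it is not heavy. Altogether, $\err_\cD(h_j)\le68\alpha+2(5\alpha+3\alpha)=84\alpha$.
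\end{proof}

Rescaling $\alpha$ and $\beta$ gives the following theorem. The sample size is computed in Appendix~\ref{app:general}.

\begin{theorem}\label{thm:upper}
For $T\ge2$, every class of VC dimension $d$ has a consistent $(\varepsilon,\delta,\alpha,\beta)$-private predictor for $T$ queries with
\begin{align*}
N&=\tilde O\left(\frac{d^{4/3}\log T}{\alpha^2\varepsilon}+\frac{d^{3/2}\sqrt{\log T}}{\alpha\varepsilon}\right)&&\text{against oblivious adversaries,}\\
N&=\tilde O\left(\frac{d^{1/3}\,T}{\alpha^2\varepsilon}+\frac{d\sqrt T}{\alpha\varepsilon}\right)&&\text{against adaptive adversaries.}
\end{align*}
\end{theorem}

\section{A Linear Lower Bound with Adaptive Adversary}\label{sec:lower}
We construct a class whose concepts carry short names. A consistent predictor reveals a name, and we show that this name gives away a training example.

\subsection{The Concept Class}
We start with the set system of Stemmer and Tsfadia~\cite[Section 2]{ST26}, using the field $\FF$ of $16$ elements as the alphabet. Let $\Omega_0=\{*\}$, and let $\Omega_r$ be the set of functions $\Omega_{r-1}\to\FF$. For $f\in\Omega_r$ and $U\subseteq\Omega_{r-1}$, let $[f,U]$ be the set of $g\in\Omega_r$ that agree with $f$ outside $U$. Define families of \emph{faces} by
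\[
\cB_0=\{\emptyset,\Omega_0\},\qquad\cB_r=\{\emptyset\}\cup\{[f,U]:f\in\Omega_r,\ U\in\cB_{r-1}\}.
\]

\begin{claim}[\cite{ST26}]\label{clm:three}
Among any three faces in $\cB_r$, one contains the intersection of the other two.
\end{claim}
\begin{proof}
This is clear if $r=0$ or if two of the faces are disjoint. Otherwise no two of them prescribe different values at the same position. They then share a function $f$ and have the form $[f,U_1],[f,U_2],[f,U_3]$. By induction we may assume $U_1\cap U_2\subseteq U_3$, and then $[f,U_1]\cap[f,U_2]\subseteq[f,U_3]$.
\end{proof}

Fix $n\ge1$, and let $\mathbf e_0,\dots,\mathbf e_n$ be the standard basis of $\FF^{n+1}$. We map each $\Omega_r$ with $r\le n$ into $\FF^{n+1}$ by
\[
\varphi(*)=\mathbf e_0,\qquad\varphi(f)=\mathbf e_r+\sum_{g\in\Omega_{r-1}}f(g)\,\varphi(g)\quad(f\in\Omega_r).
\]
The definition gives
\begin{equation}\label{eq:phi}
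\varphi(\Omega_r)\subseteq\mathbf e_r+\spn(\mathbf e_0,\dots,\mathbf e_{r-1}),\qquad\varphi([f,U])=\varphi(f)+\spn\,\varphi(U).
\end{equation}

Fix $d\ge3$. Encode a vector $w\in\FF^{n+1}$ by $4(n+1)$ bits, pad it with zeros, and cut it into $d-2$ \emph{pieces} of length $\ell=\lceil4(n+1)/(d-2)\rceil$. The domain $X_n$ consists of the faces in $\cB_n$ and the pairs $(i,\sigma)$ with $i\in[d-2]$ and $\sigma\in\{0,1\}^{\le\ell}$. There is a concept $c_{H,w}$ for each face $H\in\cB_n$ and each nonzero $w$ such that $w\cdot\varphi(g)=0$ for all $g\in H$. We call $w$ its \emph{name}, and define
\[
c_{H,w}(B)=1\iff B\subseteq H,\qquad c_{H,w}(i,\sigma)=1\iff\sigma\text{ is a prefix of the $i$th piece of }w.
\]
Let $\cC_d$ consist of all these concepts, for all $n$, over the disjoint union of the $X_n$. A concept defined on $X_n$ takes the value $-1$ elsewhere.

\subsection{Analysis}
\begin{claim}
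The class $\cC_d$ has VC dimension at most $d$.
\end{claim}
\begin{proof}
A shattered set is labeled all positive by some concept, so it lies in one $X_n$. It contains at most one pair $(i,\sigma)$ for each $i$. Indeed, two strings are either incompatible, or one is a prefix of the other, and each case excludes a labeling.

Suppose it contains three faces $B_1,B_2,B_3$. Then there are faces $H_1,H_2,H_3$ with $B_i\subseteq H_j$ exactly when $i\ne j$. By Claim~\ref{clm:three} we may assume $H_1\cap H_2\subseteq H_3$. This gives $B_3\subseteq H_3$, a contradiction.
\end{proof}

Let $\mathbf f=(f_1,\dots,f_n)$ with $f_r\in\Omega_r$, and put $f_0=*$ and $u_r=\varphi(f_r)$. For $j\in[n]$ define
\[
B_j^{(j)}=[f_j,\emptyset]=\{f_j\},\qquad B_j^{(r)}=[f_r,B_j^{(r-1)}]\quad(j<r\le n),\qquad B_j=B_j^{(n)}.
\]
Finally, let $a_j=f_j(f_{j-1})$, the entry of $f_j$ at position $f_{j-1}$.

\begin{claim}\label{clm:chain}
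The following hold.
\begin{enumerate}
\item $B_1\supseteq\dots\supseteq B_n$, the vectors $u_0,\dots,u_n$ form a basis, and $\spn\,\varphi(B_j)=\spn(u_j,\dots,u_n)$.
\item Add $a\in\FF$ to the entry $a_j$ of $f_j$, keeping its other entries and all other $f_r$ fixed. Then $u_j$ becomes $u_j+au_{j-1}$, while $B_l$ and $u_l$ are unchanged for all $l\ne j$.
\end{enumerate}
\end{claim}
\begin{proof}
For $l<j$ we have $B_j^{(j)}\subseteq B_l^{(j)}$, and the recursion preserves inclusion. The rest of the first statement follows from~\eqref{eq:phi} by induction.

The statements about $u_j$ and $u_l$ follow from the definition of $\varphi$. For $l>j$, the face $B_l$ does not involve $f_j$. For $l<j$, it involves $f_j$ only through $[f_j,B_l^{(j-1)}]$. This set ignores the changed entry, because $f_{j-1}\in B_l^{(j-1)}$.
\end{proof}

Let $\cD_{\mathbf f}$ give mass $4\alpha/n$ to each of $B_1,\dots,B_n$ and the remaining mass to the empty face. By Claim~\ref{clm:chain}, some $w\ne0$ is orthogonal to $\varphi(B_1)$. We take $c_{B_1,w}$ as the target. It labels every example positive.

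We also need a standard form of privacy amplification.

\begin{claim}\label{clm:amp}
Let $\mathcal M$ be $(\varepsilon,\delta)$-differentially private with $\varepsilon\le1$. Let $\mu_b=(1-p)\mu+p\nu_b$ for $b\in\{1,2\}$, where $\mu,\nu_1,\nu_2$ are distributions on labeled examples. Then
\[
\Pr_{S\sim\mu_1^N}[\mathcal M(S)\in\cO]\le e^{2\varepsilon pN}\Big(\Pr_{S\sim\mu_2^N}[\mathcal M(S)\in\cO]+pN\delta\Big).
\]
\end{claim}
\begin{proof}
Fix all examples but one. Let $q,q_1,q_2$ be the probabilities of $\cO$ when that example is drawn from $\mu,\nu_1,\nu_2$. Privacy gives $q_1\le e^\varepsilon\min(q,q_2)+\delta$, so $q_1-q_2\le2\varepsilon\min(q,q_2)+\delta$. Hence
\[
(1-p)q+pq_1\le(1+2\varepsilon p)\big((1-p)q+pq_2\big)+p\delta.
\]
Apply this to the $N$ examples in turn.
\end{proof}

Say that a deterministic query strategy \emph{reads names} on $X_n$ if it computes a vector $\hat w\in\FF^{n+1}$ from the answers, and $\hat w=w$ whenever the answers agree with a concept $c_{H,w}$ defined on $X_n$.

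\begin{claim}\label{clm:read}
Let $\alpha,\beta\le1/4$, $\varepsilon\le1$ and $\delta\le1/(20N)$. Suppose an oblivious (respectively, adaptive) strategy reads names on $X_n$ with $T-1$ queries. Then every consistent $(\varepsilon,\delta,\alpha,\beta)$-private predictor for $\cC_d$ against adversaries of that type has $N>n/(8\alpha\varepsilon)$.
\end{claim}
\begin{proof}
Suppose $N\le n/(8\alpha\varepsilon)$. Choose $\mathbf f$ uniformly, draw the sample from $\cD_{\mathbf f}$, and run the strategy to obtain $\hat w$. For $1\le j\le n+1$, let $E_j$ be the event that
\[
\hat w\cdot u_{j-1}\ne0\quad\text{and}\quad\hat w\cdot u_l=0\text{ for all }l\ge j.
\]
These events are disjoint. We bound $\sum_{j\le n}\Pr[E_j]$ from both sides.

For the lower bound, let the last query be $B_J$ for an independent uniform $J\in[n]$. The hypothesis $h_T$ is chosen before this query is seen. If it is $\alpha$-good, it rejects at most a quarter of the $B_j$. So with probability at least $1-\beta-1/4\ge1/2$, the transcript is consistent and the last answer is $1$. The transcript then agrees with some $c_{H,w}$ with $B_J\subseteq H$. In that case $\hat w=w$ is nonzero and orthogonal to $u_J,\dots,u_n$. As the $u_r$ form a basis, $E_j$ holds for some $j\le J$. Thus $\sum_{j\le n}\Pr[E_j]\ge1/2$.

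For the upper bound, fix $j\le n$. Let $K_j$ be the event that $\hat w\cdot u_{j-1}\ne0$ and $\hat w\cdot u_l=0$ for all $l>j$. Then $K_j\subseteq E_j\cup E_{j+1}$, so $\sum_{j\le n}\Pr[K_j]\le2$.

Obtain $\mathbf f'$ from $\mathbf f$ by resampling the entry $a_j$. Let $\hat w'$ be the vector read from a run on a sample from $\cD_{\mathbf f'}$. By Claim~\ref{clm:chain}, the two distributions differ only in the location of one atom of mass $p=4\alpha/n$. The reading strategy does not depend on $\mathbf f$, so its output is a private function of the sample. Apply Claim~\ref{clm:amp} for each fixed $\mathbf f,\mathbf f'$, and average. Since $2\varepsilon pN\le1$,
\[
\Pr[E_j]\le e\big(\Pr[(\mathbf f,\hat w')\text{ satisfies }E_j]+pN\delta\big).
\]
Now condition on $\mathbf f'$ and $\hat w'$. This fixes all $u_l$ with $l\ne j$ and leaves $a_j$ uniform. If $(\mathbf f',\hat w')$ satisfies $K_j$, then exactly one value of $a_j$ gives $\hat w'\cdot u_j=0$, by Claim~\ref{clm:chain}. If it does not, then $(\mathbf f,\hat w')$ cannot satisfy $E_j$. The pair $(\mathbf f',\hat w')$ has the same law as $(\mathbf f,\hat w)$, so the probability on the right equals $\Pr[K_j]/16$. Summing over $j$ gives
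\[
\frac12\le\sum_{j\le n}\Pr[E_j]\le e\Big(\frac2{16}+4\alpha N\delta\Big)\le e\Big(\frac18+\frac1{20}\Big)<\frac12,
\]
a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
For each $d\ge3$, the class $\cC_d$ has a countable domain and VC dimension at most $d$. Let $\alpha,\beta\le1/4$, $\varepsilon\le1$ and $\delta\le1/(20N)$. Every consistent $(\varepsilon,\delta,\alpha,\beta)$-private predictor for $\cC_d$ that answers $T$ queries from $N$ examples satisfies
\begin{align*}
N&=\Omega\left(\frac T{\alpha\varepsilon}\right)&&\text{against adaptive adversaries, for }T\ge9,\\
N&=\Omega\left(\frac{d\log(T/d)}{\alpha\varepsilon}\right)&&\text{against oblivious adversaries, for }T\ge256d.
\end{align*}
\end{theorem}
\begin{proof}
An adaptive strategy that knows a prefix $\sigma$ of the $i$th piece learns the next bit by asking $(i,\sigma1)$. It reads names with $4(n+1)$ queries, so we may take $n=\lfloor(T-5)/4\rfloor$.

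An oblivious strategy reads names by asking all $(d-2)2^\ell$ pairs $(i,\sigma)$ with $|\sigma|=\ell$. Put $\ell^*=\lfloor\log_2\frac{T-1}{d-2}\rfloor\ge8$ and $n=\lfloor(d-2)\ell^*/4\rfloor-1$. Then $\ell\le\ell^*$ and $n=\Omega(d\log(T/d))$.

In both cases, repeat a query to fill any unused rounds and apply Claim~\ref{clm:read}.
\end{proof}

\section{Consistent Prediction for Halfspaces}\label{sec:half}
For halfspaces we follow~\cite{Yan26} and restrict the parameter vector to the hyperplane of each hard query. This can happen only $d+1$ times. We make two changes. We measure depth on a single sample, which avoids the loss from comparing blocks. We also break ties on the hyperplanes lexicographically, which makes the answers consistent.

\subsection{The Predictor}
Write $z=(x,-1)\in\RR^{d+1}$ for $x\in\RR^d$. A vector $w\in\RR^{d+1}$ defines the halfspace that labels $x$ positive when $w\cdot z\ge0$. Say that $w$ \emph{misses} an example $(x,y)$ if $y\,(w\cdot z)\le0$.

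Split $S$ into a main part $S_0$ and blocks $S_1,\dots,S_k$, with sizes given in Appendix~\ref{app:half}. Let $f_i$ be a halfspace of least error on $S_i$, computed once. Let $K_a$ be the convex hull of the vectors that miss at most $a$ examples of $S_0$. For nonempty $P\subseteq\RR^{d+1}$, define
\[
\loss(P)=\min\{a:K_a\cap P\ne\emptyset\}.
\]
The $K_a$ are the level sets of the function $cdepth$ of Kaplan et al.~\cite{KMST20}, taken with strict inequalities. Strictness makes them open and keeps the zero vector from being deep. Replacing one example changes $\loss(P)$ by at most $1$. By Carath\'eodory's theorem, a vector in $K_a$ misses at most $(d+2)a$ examples.

For a large constant $C'$, set
\[
\varepsilon_0=\frac\varepsilon{C'\sqrt{d\ln(1/\delta)}},\qquad\delta_0=\frac\delta{C'd},\qquad t=\frac{C'}{\varepsilon_0}\ln\frac{dT}{\beta\varepsilon_0\delta_0},\qquad k=\lceil t\rceil.
\]
We run \texttt{BetweenThresholds} with parameters $\varepsilon_0$ and $t$.

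\begin{algorithm}[ht]
\caption{\texttt{ConsistentHalfspace}}\label{alg:half}
Start with $P=\RR^{d+1}$ and an empty list $(z_1,b_1),\dots,(z_r,b_r)$ of hard queries and their answers. On query $x$, put $z=(x,-1)$ and $P_y=\{w\in P:y\,(w\cdot z)>0\}$.
\begin{enumerate}
\item If $z=\sum_{i\le r}a_iz_i$, answer $\mathrm{sign}(a_i)\,b_i$ for the least $i$ with $a_i\ne0$.
\item Otherwise, if $P_{-y}=\emptyset$ for some $y$, answer $y$.
\item Otherwise, give $(\loss(P_{-1})-\loss(P_1))/2$ to \texttt{BetweenThresholds}.
\begin{enumerate}
\item On $R$, answer $1$ and set $P\leftarrow P_1$. On $L$, answer $-1$ and set $P\leftarrow P_{-1}$.
\item On $\top$, answer $b=\mathrm{sign}\big(\sum_if_i(x)+\mathrm{Lap}(2/\varepsilon_0)\big)$ and append $(z,b)$ to the list. Set $P\leftarrow P\cap z^\perp$ and restart \texttt{BetweenThresholds}.
\end{enumerate}
\end{enumerate}
\end{algorithm}

\subsection{Analysis}
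The vectors $z_1,\dots,z_r$ are linearly independent, so $r\le d+1$. By induction, $P$ is a nonempty, convex, relatively open subset of $\{z_1,\dots,z_r\}^\perp$. In particular, $P_y=P$ in Step 2.

\begin{corollary}[Privacy Guarantee]
Algorithm~\ref{alg:half} is $(\varepsilon,\delta)$-differentially private against every adaptive adversary.
\end{corollary}
\begin{proof}
The transcript is computed from at most $d+1$ runs of \texttt{BetweenThresholds} and at most $d+1$ noisy votes, performed in sequence. Each is $(\varepsilon_0,\delta_0)$-differentially private, by Lemma~\ref{lem:bt} or by the Laplace mechanism~\cite{DMNS06}. Apply Theorem~\ref{thm:comp}.
\end{proof}

\begin{claim}\label{clm:lex}
Arbitrarily close to every $w$ in the final set $P$ there is a vector whose halfspace agrees with all answers.
\end{claim}
\begin{proof}
For $s>0$, let $\xi_s\in\spn(z_1,\dots,z_r)$ solve $\xi_s\cdot z_i=b_is^i$ for all $i$. Then $\xi_s\to0$ as $s\to0$. The vector $w+\xi_s$ gives the answer $b_i$ on $z_i$. On a query of Step 1 its value is $\sum_ia_ib_is^i$, which for small $s$ has the sign of its first nonzero term. Every other answer is a strict inequality satisfied by $w$, and so by $w+\xi_s$ for small $s$.
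\end{proof}

We draw all the noise of a round before its query arrives. This defines $h_j$. With probability at least $1-\beta$, every noise value has magnitude at most $t/4$, and we assume this from now on.

\begin{claim}\label{clm:loss}
If $S_0$ is labeled by a halfspace, then $\loss(P)\le3t(d+1)$ at all times.
\end{claim}
\begin{proof}
Lowering the target's threshold slightly gives a vector that misses no example. So the loss starts at $0$. In Step 3, the set $K_{\loss(P)}\cap P$ is nonempty and relatively open, and hence is not contained in $z^\perp$. Therefore $\min_y\loss(P_y)=\loss(P)$.

The outputs $L$ and $R$ select the side of smaller loss, so they leave the loss unchanged. On $\top$, the two losses differ by at most $3t$. The convex set $K_{\loss(P)+3t}\cap P$ then meets both sides of $z^\perp$, and so it meets $z^\perp$. This happens at most $d+1$ times.
\end{proof}

\begin{corollary}[Accuracy Guarantee]
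Suppose $|S_0|\ge3t(d+2)^2/\alpha$ and each of $S_0,\dots,S_k$ has at least $C'(d\ln\frac1\alpha+\ln\frac k\beta)/\alpha$ examples. With probability $1-O(\beta)$, every $h_j$ is $7\alpha$-good and a $3\alpha$-good halfspace agrees with all answers.
\end{corollary}
\begin{proof}
The sets $R_w=\{x:c(x)\,(w\cdot z)\le0\}$ form a family of VC dimension $O(d)$. Apply Theorem~\ref{thm:vc} to this family on $S_0$, and to the error regions of halfspaces on each block. Every $f_i$ is then $\alpha$-good. So outside a set of measure $4\alpha$, at least $3/4$ of the $f_i$ are correct, and so is the noisy vote.

Fix a round and take $w\in P\cap K_{\loss(P)}$. By Claim~\ref{clm:loss}, it misses at most $\alpha|S_0|$ examples, so $\cD(R_w)\le3\alpha$. For $x\notin R_w$ we have $w\in P_{c(x)}$. Hence Step 1 does not apply to $x$, and Step 2 can only answer $c(x)$. In Step 3 we have $\loss(P_{c(x)})\le\loss(P_{-c(x)})$, so the answer is $c(x)$ or the noisy vote. Thus $\err_\cD(h_j)\le7\alpha$.

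Finally, apply Claim~\ref{clm:lex} to such a $w$ in the final set $P$. A small enough perturbation misses no additional example, so its halfspace is $3\alpha$-good.
\end{proof}

Rescaling $\alpha$ and $\beta$, and using the sizes in Appendix~\ref{app:half}, we obtain our last result.

\begin{theorem}\label{thm:half}
For $T\ge2$, halfspaces over $\RR^d$ have a consistent $(\varepsilon,\delta,\alpha,\beta)$-private predictor for $T$ queries against adaptive adversaries with
\[
N=\tilde O\left(\frac{d^{2.5}\log T}{\alpha\varepsilon}\right).
\]
\end{theorem}

\appendix
\section{Appendix}
\subsection{Parameter Setting for General Classes}\label{app:general}
We have $1/\gamma=27\theta d^{1/3}$, $\kappa L=d^{1/3}\ln(N_0+1)$ and $1/(\eta\rho)=96\theta^2/\varepsilon$. Condition~\eqref{eq:size} therefore holds once $N_0$ exceeds a constant multiple of
\[
\frac{\theta^3d^{1/3}v}{\alpha^2\varepsilon}+\frac{\theta^2\big(d^{1/3}v+d\ln(1/\beta)\big)\ln(N_0+1)}{\alpha\varepsilon}+\frac{\theta m}\varepsilon .
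\]
Since $m=\tilde O(d/\alpha)$ and $k=\tilde O(\sqrt v\ln(1/\alpha)/\varepsilon)$, the total size is
\[
N=N_0+km=\tilde O\left(\frac{d^{1/3}v}{\alpha^2\varepsilon}+\frac{d\sqrt v}{\alpha\varepsilon}\right).
\]
Theorem~\ref{thm:upper} follows with $v=O(d\log T+\log\frac1\beta)$ for oblivious adversaries and $v=O(T+\log\frac1\beta)$ for adaptive ones.

\subsection{Parameter Setting for Halfspaces}\label{app:half}
Give each block $m=\lceil C'(d\ln\frac1\alpha+\ln\frac k\beta)/\alpha\rceil$ examples, and give the main part $m+\lceil3t(d+2)^2/\alpha\rceil$ examples. Both $t$ and $k$ are $\tilde O(\sqrt d\log T/\varepsilon)$, so
\[
N=O\Big(\frac{td^2}\alpha+km\Big)=\tilde O\left(\frac{d^{2.5}\log T}{\alpha\varepsilon}\right).
\]

\end{document}
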